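# Sharp Rates for Adaptive and Sophisticated Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milgrom and Roberts showed that play consistent with adaptive or sophisticated learning eventually survives any given number of eliminations of ε-dominated strategies. We bound the number of rounds of learning after which all such play survives *every* elimination, and we determine the worst case. Suppose each of $N$ players is affected by the others through $d$ statistics, and payoffs are smooth of order $r$ in those statistics. Then the number of rounds is of exact order $N\varepsilon^{-\alpha}$, where $\alpha=\max\{d/r,\ 1+(d-1)/r,\ (d+1)/2\}$, however large the strategy sets may be. For payoffs linear in one, two, or three statistics, the exact exponents are $1/2$, $9/10$, and $4/3$.

---

A theory of learning supports a prediction only if the learning can be completed in a reasonable time. Among the most general such theories is that of Milgrom and Roberts (1991), hereafter MR. They ask only that each player eventually stop responding to strategies that are no longer used and cannot be anticipated. Their main theorem says that, for every $\varepsilon>0$ and every $k$, there is a date after which play survives $k$ eliminations of ε-dominated strategies. Convergence to equilibrium in dominance solvable games follows.

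The date in that theorem depends on $k$, and the theorem does not say how large a $k$ is enough. Its proof gains one elimination in each *round* of learning, a round being the time the players need to stop relying on older observations. In a finite game, the eliminations can be about as numerous as the strategies. In a continuous game they need never end.

Later work has enlarged or varied the class of processes while retaining an asymptotic conclusion. Examples are Gul (1996), Hofbauer and Weibull (1996), Marx (1999), and the theorem of Bichler *et al.* (2026) on mean-based algorithms. The closest quantitative results are those of Wu *et al.* (2022) and Wang *et al.* (2023). They design particular algorithms for finite games with noisy payoff observations, and their bounds take the length of the elimination process as a parameter. That length is understood in some special cases: elimination converges geometrically when best replies are contractions (see Moulin, 1984), and Alon *et al.* (2021) study it in random games. We know of no earlier sharp bound that covers MR's whole class of processes, assumes no contraction, and is independent of the number of strategies.

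We obtain three results. First, in any game with bounded payoffs, all adaptive or sophisticated play becomes serially ε-undominated after a number of rounds that is bounded by a sum of terms, one for each player. Each term depends only on that player's payoff function, and each is finite under MR's assumptions.

Second, we find the exact worst case when competitors affect a player through $d$ statistics, such as total outputs or price indexes. A covering argument would give $N\varepsilon^{-d}$ rounds for differentiable payoffs. The true order for payoffs with bounded second derivatives is $N\varepsilon^{-(d+1)/2}$, and further derivatives do not help. The slowest learners in these games necessarily use probabilistic forecasts, since best-reply dynamics need only order $N\varepsilon^{-d/2}$.

Third, linearity lowers the exponent to at most $(d+1)^2/(2d+6)$. We show that this exponent is exact for $d\le3$. For larger $d$ we determine it only to within $2/(d+3)$.

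Several tools are borrowed. Our stopping criterion is the best response property of Pearce (1984). The quantity that we count is a one-sided relative of the eluder dimension of Russo and Van Roy (2013). Our geometric lemma extends the familiar estimate for caps of a convex body (see Dudley, 1974; Bárány and Larman, 1988). We also use Minty's (1962) change of variables for monotone operators, and a Cantor set of the kind behind Whitney's (1935) function that is not constant on its critical set.

Section 1 contains the theorems and proves the upper bounds. Section 2 constructs games in which learning is as slow as those bounds allow. Section 3 gives economic applications.

## 1. Formulation and Main Theorems

There are $N\ge2$ players. Player $n$ has a nonempty strategy set $S_n$ and a bounded payoff function $\pi_n$ on $S=\times_nS_n$. Let $\Delta(S_n)$ be the set of mixed strategies with finite support. For $T\subseteq S$, write $T_n$ for the projection on $S_n$ and $T_{-n}=\times_{m\ne n}T_m$. Following MR, put

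$$U_n^\varepsilon(T)=\{a\in S_n:\ (\forall y\in\Delta(S_n))(\exists z\in T_{-n})\ \ \pi_n(a,z)+\varepsilon\ge\pi_n(y,z)\}$$

and $U^\varepsilon(T)=\times_nU^\varepsilon_n(T)$. This operator is monotone, so its iterates $U^{\varepsilon k}(S)$ decrease with $k$. Their intersection $U^{\varepsilon\infty}(S)$ is the set of *serially ε-undominated* profiles.

MR assume compact strategy sets and continuous payoffs, and they allow Borel mixtures. In their games the two conventions give the same sets $U^{\varepsilon k}(S)$, because these sets are compact and the payoffs of a Borel mixture can be approximated uniformly by those of finite mixtures.

For a set $H$ of observed profiles, let $F^0=U^\delta(H)$, $F^{i+1}=U^\delta(H\cup F^i)$, and $F^\infty=\bigcup_iF^i$. The set $F^\infty$ contains what a player might anticipate by reasoning forward from $H$.

**DEFINITION.** The profile $x(t)$ is *δ-justified by play since $\hat t$* if $x(t)\in U^\delta(H\cup F^\infty)$, where $H=\{x(s):\hat t\le s<t\}$. A *δ-clock* for the process $\{x(t)\}$ is a sequence of dates $t_0<t_1<\cdots$ such that, for all $k$ and all $t\ge t_{k+1}$, $x(t)$ is δ-justified by play since $t_k$. The intervals between these dates are *rounds*.

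Time may be discrete or continuous. A process that is consistent with adaptive or sophisticated learning in MR's sense has a δ-clock for every $\delta>0$, directly from their definitions. For best-reply dynamics one may take $t_k=k$. For best replies to forecasts based on the last $m$ dates, one may take $t_k=mk$.

The first lemma is MR's Theorem 5.

**LEMMA 1.** *If $\{t_k\}$ is a δ-clock, then $x(t)\in U^{\delta k}(S)$ for all $t\ge t_k$.*

*Proof.* Write $T^k=U^{\delta k}(S)$. If $H\subseteq T^k$, then induction on $i$ gives $F^i\subseteq T^{k+1}\subseteq T^k$. Hence $U^\delta(H\cup F^\infty)\subseteq T^{k+1}$. Now use induction on $k$. ∎

**DEFINITION.** Let $\mathcal F$ be a convex set of real functions on a set $Z$. A sequence $z_1,\dots,z_L$ in $Z$ is *γ-exposed* if for each $j$ there is a difference $g_j$ of two members of $\mathcal F$ such that

$$g_j(z_j)\ge g_j(z_i)+\gamma\qquad\text{for all }i>j.$$

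Let $e(\mathcal F,\gamma)$ be the supremum of the lengths of such sequences.

For player $n$, let $\mathcal F_n=\{\pi_n(y,\cdot):y\in\Delta(S_n)\}$, a set of functions on $S_{-n}$.

**THEOREM 2.** *Let $0<\delta<\varepsilon$, and suppose that $K=1+\sum_ne(\mathcal F_n,\varepsilon-\delta)$ is finite. Then $U^{\delta K}(S)\subseteq U^{\varepsilon\infty}(S)$. Consequently, any process with a δ-clock $\{t_k\}$ satisfies $x(t)\in U^{\varepsilon\infty}(S)$ for all $t\ge t_K$.*

*Proof.* Again write $T^k=U^{\delta k}(S)$. Call $k\ge1$ *unfinished for $n$* if $T_n^k\not\subseteq U_n^\varepsilon(T^k)$. Let $k_1<\dots<k_L$ be unfinished for $n$. For each $j$ there are $a_j\in T_n^{k_j}$ and $y_j\in\Delta(S_n)$ such that

$$g_j:=\pi_n(a_j,\cdot)-\pi_n(y_j,\cdot)<-\varepsilon\quad\text{on }T^{k_j}_{-n}.\tag{1}$$

Since $a_j\in U_n^\delta(T^{k_j-1})$, some $z_j\in T_{-n}^{k_j-1}$ has $g_j(z_j)\ge-\delta$. For $i>j$ we have $z_i\in T_{-n}^{k_j}$, so (1) applies to $z_i$. The sequence $z_1,\dots,z_L$ is therefore $(\varepsilon-\delta)$-exposed, and $L\le e(\mathcal F_n,\varepsilon-\delta)$.

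It follows that some $k$ with $1\le k\le K$ is unfinished for no player. Then $T^k\subseteq U^\varepsilon(T^k)$, and monotonicity gives $T^k\subseteq U^{\varepsilon i}(S)$ for every $i$. Since $T^K\subseteq T^k$, the inclusion holds. Lemma 1 gives the last assertion. ∎

**COROLLARY 3.** *Let the strategy sets be compact and the payoffs continuous. Partition $S_{-n}$ into $c_n$ cells on each of which every $\pi_n(a,\cdot)$ varies by at most $\varepsilon/4$. Then any process consistent with sophisticated learning stays in $U^{\varepsilon\infty}(S)$ after $1+\sum_nc_n$ rounds of any $(\varepsilon/4)$-clock.*

*Proof.* Finite partitions of this kind exist by uniform continuity. A $(3\varepsilon/4)$-exposed sequence cannot visit a cell twice. ∎

Thus a single date serves for every $k$ in MR's theorem. The bare existence of such a date could also be deduced from their theorem by compactness. Our concern is the number of rounds, and for smooth games the count of cells is far too large.

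**DEFINITION.** Let $\mathcal F$ be a convex set of functions on $[0,1]^d$. A game has *externalities in $\mathcal F$* if there are maps $\psi_n:S_{-n}\to[0,1]^d$ and functions $f_{n,a}\in\mathcal F$ such that

$$\pi_n(a,x_{-n})=f_{n,a}(\psi_n(x_{-n})).$$

Let $K(N,\mathcal F,\varepsilon)$ be the least $k$ such that, in every $N$-player game of this kind, every process with an $(\varepsilon/4)$-clock $\{t_i\}$ lies in $U^{\varepsilon\infty}(S)$ at all dates $t\ge t_k$.

The strategy sets, the statistics $\psi_n$, and the dependence of payoffs on a player's own strategy are unrestricted. With $|\cdot|$ denoting the Euclidean norm, we use the following classes.

- For $0<r\le1$, $\mathcal H(d,r)$ consists of the functions with $|f(z)-f(z')|\le|z-z'|^r$.
- For $1<r\le2$, it consists of those with $|\nabla f|\le1$ and $|\nabla f(z)-\nabla f(z')|\le|z-z'|^{r-1}$.
- For integers $r\ge3$, it consists of the members of $\mathcal H(d,2)$ whose partial derivatives of orders $1,\dots,r$ are bounded by one.
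- $\mathcal L(d)$ consists of the affine functions with $|\nabla f|\le1$.

Other bounds on the derivatives amount to a change in the unit of payoff. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$ and $r$, but never on $N$ or ε, and the same is true of the meaning of "small ε."

**THEOREM 4.** *Let $\alpha=\max\{d/r,\ 1+(d-1)/r,\ (d+1)/2\}$. For all $N\ge2$ and all small ε,*

$$cN\varepsilon^{-\alpha}\le K(N,\mathcal H(d,r),\varepsilon)\le CN\varepsilon^{-\alpha}.$$

*The lower bound is attained in finite games, by players who choose exact best replies to forecasts based on the last twelve dates.*

**THEOREM 5.** *Let $\beta=(d+1)^2/(2d+6)$. For all $N\ge2$ and all small ε,*

$$K(N,\mathcal L(d),\varepsilon)\le CN\varepsilon^{-\beta}.$$

*Conversely, $K(N,\mathcal L(d),\varepsilon)\ge cN\varepsilon^{-\beta'}$ in each of the following cases:*

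(i) *$d=1$ and $\beta'=\beta=1/2$;*

(ii) *$d=2$ and $\beta'=\beta=9/10$;*

(iii) *$d=3$ and $\beta'$ is any number below $\beta=4/3$, the constants depending on $\beta'$;*

(iv) *$d\ge4$ and $\beta'=(d-1)/2=\beta-2/(d+3)$.*

*These lower bounds are attained in finite games by best-reply dynamics.*

Both upper bounds use the next lemma. Its proof measures how fast the remaining points of a sequence recede from an average point of the surrounding space.

**LEMMA 6.** *Let $z_1,\dots,z_L\in[0,1]^d$ and $0<\rho\le1$. Suppose that vectors $w_j$ and numbers $\sigma_j$ satisfy $|w_j|\le\rho$, $0<\sigma_j\le\rho$, and*

$$\langle w_j,z_i-z_j\rangle\le|z_i-z_j|^2-\sigma_j^2\qquad\text{for all }i>j.$$

*Then $\sum_j\sigma_j^{d+1}\le C\rho$.*

*Proof.* On $[-1,2]^d$ define $D_j(x)=\min\{\rho,\min_{i\ge j}|x-z_i|\}$, with $D_{L+1}=\rho$. These functions are nondecreasing in $j$.

Fix $j$. Write $w=w_j$, $\sigma=\sigma_j$, and $m=|w|+\sigma$, and consider

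$$X=\{z_j+\tau w+v:\ 1/8\le\tau\le1/4,\ |v|\le\sigma/4\}.$$

This neighborhood of a segment has volume at least $cm\sigma^{d-1}$. Each $x\in X$ satisfies $|x-z_j|\le m/4\le\rho/2$, so $X\subseteq[-1,2]^d$. For $x\in X$, $i>j$, and $\zeta=z_i-z_j$,

$$\begin{aligned}|x-z_i|^2-|x-z_j|^2&=|\zeta|^2-2\tau\langle w,\zeta\rangle-2\langle v,\zeta\rangle\\&\ge\tfrac12|\zeta|^2+\tfrac14\sigma^2-2|v||\zeta|\\&\ge\tfrac14\sigma^2-2|v|^2\ \ge\ \tfrac18\sigma^2 .\end{aligned}$$

Put $p=|x-z_j|$ and $q=\sigma^2/(8m)$, so that $q\le\sigma/8$. Then $(p+q)^2\le p^2+\sigma^2/8$ and $p+q\le\rho$. Hence $D_{j+1}(x)\ge p+q\ge D_j(x)+q$ on $X$, and

$$\int(D_{j+1}-D_j)\ge c\sigma_j^{d+1}.$$

The integrals sum to at most $3^d\rho$. ∎

*Proof of the upper bound in Theorem 4.* The map $\psi_n$ takes an exposed sequence for $\mathcal F_n$ to one for $\mathcal H(d,r)$. By Theorem 2, it suffices to show that $e(\mathcal H(d,r),\gamma)\le C\gamma^{-\alpha}$ for $\gamma\le1$. Let $z_1,\dots,z_L$ be γ-exposed.

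If $r\le1$, then $2|z_i-z_j|^r\ge\gamma$ for $i\ne j$. Comparing volumes gives $L\le C\gamma^{-d/r}$.

If $1<r\le2$, put $\sigma=(\gamma/4)^{1/r}$ and $\rho=\sigma^{2-r}$, so that $\sigma\le\rho\le1$. Treating the cases $|\zeta|\le\sigma$ and $|\zeta|>\sigma$ separately shows that $|\zeta|^r\le\sigma^r+|\zeta|^2/\rho$. For $\zeta=z_i-z_j$ with $i>j$, Taylor's formula now gives

$$\langle\nabla g_j(z_j),\zeta\rangle\le-\gamma+2|\zeta|^r\le-2\sigma^r+2|\zeta|^2/\rho .$$

Lemma 6 applies with $w_j=\rho\nabla g_j(z_j)/2$ and $\sigma_j=\sigma$. It yields

$$L\le C\rho\,\sigma^{-d-1}\le C\gamma^{-1-(d-1)/r}.$$

For $r\ge3$, use $\mathcal H(d,r)\subseteq\mathcal H(d,2)$. ∎

In the linear case there is a second constraint. A small contraction in the range of the statistics can make a nearly optimal strategy dominated only if the maximized payoff has a sharp kink, and a convex function has room for only so many kinks.

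*Proof of the upper bound in Theorem 5.* Put $\delta=\varepsilon/4$. We bound the number $L$ of indexes that are unfinished for player $n$, using the notation of the proof of Theorem 2. Identify each pure or mixed strategy with its affine payoff function on $[0,1]^d$, and let $V$ be the supremum of these functions.

Let $Z_j$ be the closed convex hull of $\psi_n(T_{-n}^{k_j-1})$. For every mixed strategy $y$ we have $\max_{Z_j}(a_j-y)\ge-\delta$. The set $Z_j$ is compact and convex, and the expression is affine in each argument. By the minimax theorem (Fan, 1953), there is a single point $z_j\in Z_j$ that works for every $y$. Together with (1), this gives

$$V(z_j)-a_j(z_j)\le\varepsilon/4,\qquad y_j(z_i)-a_j(z_i)\ge\varepsilon\quad(i>j).\tag{2}$$

For $j<L$ define

$$\lambda_j=\varepsilon+a_j(z_j)-y_j(z_j)\ge3\varepsilon/4,\qquad v_j=\nabla(a_j-y_j).$$

By (2), $\langle v_j,z_i-z_j\rangle\le-\lambda_j$ for $i>j$. Hence $v_j\ne0$, and $h_j=\lambda_j/|v_j|$ is at most $\sqrt d$. Apply Lemma 6 to $z_1,\dots,z_{L-1}$ with $\rho=1$, $w_j=v_j/|v_j|$, and $\sigma_j^2=h_j/\sqrt d$. Writing $p=(d+1)/2$, we obtain

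$$\sum_{j<L}h_j^{\,p}\le C.\tag{3}$$

Next let $\mathcal B_j$ be the set of mixtures $(1-\tau)a_j+\tau y_j$ with $0\le\tau\le\varepsilon/(16\lambda_j)$. Every such τ is at most $1/12$. By (2), each $b\in\mathcal B_j$ satisfies

$$V(z_j)-b(z_j)\le\tfrac5{16}\varepsilon,\qquad V(z_i)-b(z_i)\ge\tfrac{11}{12}\varepsilon\quad(i>j).$$

For $j<i<L$, $b\in\mathcal B_j$, and $b'\in\mathcal B_i$, it follows that

$$\langle\nabla b'-\nabla b,\ z_i-z_j\rangle=(b'-b)(z_i)+(b-b')(z_j)\ge\left(\tfrac{11}{12}-\tfrac5{16}-\tfrac5{16}\right)\varepsilon>\tfrac14\varepsilon .$$

Since $|u+v|^2\ge4\langle u,v\rangle$, the segments $I_j=\{z_j+\nabla b:b\in\mathcal B_j\}$ are more than $\sqrt\varepsilon$ apart. They lie in $[-1,2]^d$, and $I_j$ has length $\varepsilon/(16h_j)$. Their neighborhoods of radius $\sqrt\varepsilon/2$ are disjoint, so comparing volumes gives

$$\sum_{j<L}h_j^{-1}\le C\varepsilon^{-p}.\tag{4}$$

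By Hölder's inequality, (3), and (4),

$$L-1\le\Big(\sum h_j^{-1}\Big)^{p/(p+1)}\Big(\sum h_j^{\,p}\Big)^{1/(p+1)}\le C\varepsilon^{-p^2/(p+1)}=C\varepsilon^{-\beta}.$$

Sum over the players and conclude as in Theorem 2. ∎

## 2. Games in Which Learning Is Slow

An exposed sequence is not enough to make learning slow. Each strategy that is about to be eliminated must also be a best reply among *all* the strategies, including those that dominate other strategies at other stages.

**DEFINITION.** A *ladder* in $\mathcal F$ with length $L$ and margin $\mu>0$ consists of functions $a_j,y_j\in\mathcal F$, finitely supported distributions $q_j$ on $[0,1]^d$ $(1\le j\le L)$, and a point $z^*$, such that:

(a) $a_j$ has the highest expectation under $q_j$ among all the $a_i$ and $y_i$;

(b) $y_j\ge a_j+\mu$ at $z^*$ and on the support of every $q_i$ with $i>j$.

**LEMMA 7.** *If $\mathcal F$ contains a ladder of length $L$ and margin greater than ε, then $K(N,\mathcal F,\varepsilon)\ge\lfloor N/2\rfloor L$. If each $q_j$ has at most $m$ support points, this bound is attained in a finite game by exact best replies to forecasts based on the last $2m$ dates. When $m=1$, it is attained by best-reply dynamics.*

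*Proof.* Divide the players into pairs numbered $p=0,\dots,\lfloor N/2\rfloor-1$. A player in pair $p$ has two kinds of strategies.

- For $1\le j\le L$ and $z\in\operatorname{supp}q_{j+1}$, where $q_{L+1}$ means $q_1$, there is a strategy with payoff function $a_j$, *stage* $pL+j$, and *signal* $z$.
- For $1\le j\le L$, there is a *safe* strategy with payoff function $y_j$ and stage ∞.

If $N$ is odd, the remaining player has a single strategy, of stage ∞, and a constant statistic. For a player $n$ in pair $p$, let $g$ be the lowest stage among the competitors' strategies. If $pL\le g<pL+L$, let $\psi_n$ be the signal of the first competitor at that stage. Otherwise let $\psi_n=z^*$.

Suppose that all strategies of stage below $pL+j$ have been eliminated. The statistic of a player in pair $p$ is then either $z^*$ or a support point of some $q_i$ with $i>j$. By (b), the strategies of stage $pL+j$ are ε-dominated. By induction, no strategy of finite stage is serially ε-undominated.

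By (b), some safe strategy is a best reply to $z^*$. Call it the *resting* strategy. Divide time into blocks of $m$ dates, and put $G=\lfloor N/2\rfloor L$. In block $g\le G$, the pair that owns stage $g$ plays strategies of that stage. Its members send the same signal at each date and run through all the available signals. The other pairs rest. After block $G$, all pairs rest.

If a player is active in block $g+1$, with payoff function $a_j$, then its statistic in block $g$ ran through the support of $q_j$. By (a), its choice is a best reply to a distribution over the profiles of block $g$. If it rests in block $g+1$, then its statistic in block $g$ was $z^*$, and again its choice is a best reply.

The process is therefore consistent with adaptive learning. Taking $t_k$ to be the first date of block $k+1$ gives a δ-clock for every δ, and $x(t_k)\notin U^{\varepsilon\infty}(S)$ for $k<G$. ∎

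To build long ladders, we place the integers in space so that squared distances are at least proportional to differences.

**LEMMA 8.** *Let $k\ge1$, $b\ge2$, and $J\ge1$ be integers with $b^k\le4b^2$. Put $R=b^{kJ}$ and $B=(2b)^J$. There is a map $\varphi:\{0,\dots,R-1\}\to[0,B/2)^k$ such that*

$$|\varphi(m)-\varphi(m')|^2\ge\frac{|m-m'|}{4b^k}.$$

*Proof.* Write $m$ in base $b^k$, identify its $i$th digit with a vector $m_i\in\{0,\dots,b-1\}^k$, and put $\varphi(m)=\sum_{i<J}(2b)^im_i$. The digits below position $i$ contribute less than $(2b)^i/2$ to each coordinate. Taking $i=J$ gives the stated range.

If $i$ is the highest position at which $m$ and $m'$ differ, then $|\varphi(m)-\varphi(m')|\ge(2b)^i/2$ and $|m-m'|<b^{k(i+1)}$. Since $(2b)^{2i}\ge b^{ki}$, the inequality follows. ∎

*Proof of the lower bound in Theorem 4.* For a geometric sequence of values $h\to0$, we construct ladders of length at least $ch^{-\alpha}$ and margin at least $h/3$. Their functions lie in $\mathcal H(d,r)$ after multiplication by a constant independent of $h$. Choosing the smallest $h$ for which the rescaled margin exceeds ε, and applying Lemma 7, then proves the result.

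For $r\le1$, list the points of a grid of spacing $h^{1/r}$ as $z_1,\dots,z_L,z^*$. Let $q_j$ be concentrated at $z_j$, and take

$$a_j(z)=-|z-z_j|^r,\qquad y_j=0.\tag{5}$$

This is a ladder with margin $h$ and length at least $ch^{-d/r}$.

Now let $r>1$ and $r'=\min\{r,2\}$. Apply Lemma 8 with $k=4$ and $b=2$, so that $R=B^2=16^J$, and put $h=1/(2R)$. Write a point of the cube as $(u,\eta)$, with $u\in[0,1]^{d-1}$. Take all the points for which $u$ lies on a grid of spacing $h^{1/r'}$ and $\eta=mh$ for an integer $0\le m<R$. List them as $z_j=(u_j,\eta_j)$, with $\eta_j=m_jh$, in nonincreasing order of η. There are at least $ch^{-1-(d-1)/r'}=ch^{-\alpha}$ of them.

The functions $g_j(u,\eta)=\eta-\eta_j-|u-u_j|^{r'}$ satisfy

$$g_j(z_j)=0,\qquad g_j(z_i)\le-h\ \ (i>j),\qquad g_j(z_i)\le h|m_i-m_j|\ \ (\text{all }i).\tag{6}$$

Put $\theta_j=\varphi(m_j)/(2B)\in[0,1/4)^4$. By Lemma 8,

$$128\,|\theta_i-\theta_j|^2\ge h|m_i-m_j|.\tag{7}$$

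Independently of $h$, fix five distinct points $p_0,\dots,p_4$ of the cube with $\eta>2/3$. Also fix infinitely differentiable functions $\chi,\chi_0,\dots,\chi_4$ as follows. The function χ equals one where $\eta\le1/2$ and zero where $\eta\ge2/3$. The function $\chi_l$ equals one at $p_l$, and it vanishes at the other four points and where $\eta\le1/2$. Define

$$y_j=128\Big(2\sum_{l=1}^4\theta_{jl}\chi_l-|\theta_j|^2\sum_{l=0}^4\chi_l\Big),\qquad a_j=y_j+\chi\cdot\Big(g_j+\frac{2h}3\Big)-\frac h3 .$$

A fixed multiple of each of these functions lies in $\mathcal H(d,r)$. Let $q_j$ put probability $1/2$ on $z_j$, probability $\theta_{jl}/2$ on $p_l$ for $1\le l\le4$, and the remainder on $p_0$. Let $z^*=p_0$.

We have $a_j-y_j=-h/3$ at every $p_l$. By (6), $a_j-y_j\le-h/3$ at $z_i$ for $i>j$. This proves (b) with margin $h/3$. For (a), direct calculation gives

$$E_{q_j}[y_i]=64\big(|\theta_j|^2-|\theta_i-\theta_j|^2\big),\qquad E_{q_j}[a_i]=E_{q_j}[y_i]+\tfrac12g_i(z_j).$$

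By (6) and (7), both are at most $64|\theta_j|^2=E_{q_j}[a_j]$. Each $q_j$ has at most six support points, which gives the claim about twelve dates. ∎

The lower bounds in Theorem 5 are proved in the Appendix.

In the construction just given, the probabilities that a forecast assigns to five fixed contingencies encode how far learning has progressed. The next result shows that probabilistic forecasts cannot be replaced here by Cournot's forecast.

**THEOREM 9.** *In a game with externalities in $\mathcal H(d,2)$, every path of best-reply dynamics stays in $U^{\varepsilon\infty}(S)$ after $CN\varepsilon^{-d/2}$ dates, for small ε. This order is exact.*

*Proof.* Let $T^k$ now be the product of the sets of strategies played at dates $t\ge k$. Every strategy played after date $k$ is a best reply to a profile in $T^k$. So $T^k\subseteq U^\varepsilon(T^k)$ unless $x_n(k)\notin U_n^\varepsilon(T^k)$ for some $n$.

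Suppose the latter happens for the same $n$ at dates $1\le k<k'$. Let $a,a'$ be the payoff functions chosen at those dates, and let $z,z'$ be the player's statistics at dates $k-1$ and $k'-1$. Then $a(z)\ge a'(z)$ and $a'(z')>a(z')+\varepsilon$. Taylor's formula gives

$$\langle\nabla a'(z')-\nabla a(z),\ z'-z\rangle>\varepsilon-|z'-z|^2 .$$

Put $\xi=\nabla a(z)+2z$ and $\xi'=\nabla a'(z')+2z'$. Then

$$\langle\xi'-\xi,z'-z\rangle>\varepsilon+|z'-z|^2\ge2\sqrt\varepsilon\,|z'-z|,$$

so $|\xi'-\xi|>2\sqrt\varepsilon$. These vectors lie in a bounded set, so each player accounts for at most $C\varepsilon^{-d/2}$ dates. Conclude as in Theorem 2. For the lower bound, apply Lemma 7 to a fixed multiple of the ladder (5) with $r=2$. ∎

## 3. Applications

The bounds require neither strategic complementarity nor concavity, and they apply whether or not a pure equilibrium exists.

**EXAMPLE 1: COURNOT OLIGOPOLY WITH ARBITRARY COSTS.** Firm $n$ chooses an output $q_n\in[0,\kappa_n]$, where $\sum_n\kappa_n\le1$. Its profit per unit of capacity is

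$$[q_nP(q_n+Q_{-n})-c_n(q_n)]/\kappa_n,$$

where $Q_{-n}$ is its competitors' total output. The cost function may be any bounded function, so fixed costs and increasing returns are allowed.

If $P$ has Lipschitz constant one, all adaptive or sophisticated play is serially ε-undominated after $CN/\varepsilon$ rounds. If $P$ is also affine, $CN/\sqrt\varepsilon$ rounds suffice. For firms that serve two markets with affine demands and arbitrary joint costs, the bound is $CN\varepsilon^{-9/10}$.

**EXAMPLE 2: BERTRAND OLIGOPOLY WITH LOGIT DEMAND.** Suppose there are $d$ groups of consumers, each with logit demand and an outside option. Competitors affect a firm only through the total attraction of their products for each group. With bounded prices and total attractions, profits have bounded second derivatives in these $d$ statistics. The number of rounds is therefore at most of order $N\varepsilon^{-(d+1)/2}$. The exponent does not depend on how many products each firm sells.

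**EXAMPLE 3: LARGE AGGREGATIVE GAMES.** The factor $N$ disappears when the players respond to nearly the same statistics. Let the externalities be in $\mathcal H(d,r)$ with $r\ge1$. Suppose some $\psi:S\to[0,1]^d$ satisfies $|\psi_n(x_{-n})-\psi(x)|\le\varepsilon/16$ for all $n$ and $x$.

In the proof of Theorem 2, take $\delta=\varepsilon/4$ and list together the indexes $k_j$ that are unfinished for *some* player. Choose one such player for each index, and extend $z_j$ to a profile $x^j\in T^{k_j-1}$. As a function of the statistics, $g_j$ has Lipschitz constant two. Hence $g_j(\psi(x^j))\ge-3\varepsilon/8$, while $g_j(\psi(x^i))\le-7\varepsilon/8$ for $i>j$.

The points $\psi(x^j)$ thus form an $(\varepsilon/2)$-exposed sequence. So $C\varepsilon^{-\alpha}$ rounds suffice, however many players there are and however much their payoffs differ.

## 4. Discussion

Consider a compact game with continuous payoffs and a unique serially undominated profile $\bar x$. The sets $U^{\varepsilon\infty}(S)$ shrink to $\bar x$ as $\varepsilon\to0$, as in the proof of MR's Theorem 7. Our results give that theorem a rate. After the stated number of rounds, play is no farther from $\bar x$ than the farthest point of $U^{\varepsilon\infty}(S)$.

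The inclusion in Theorem 2 can also be read without reference to learning. It says how many levels of reasoning about nearly rational competitors are needed before a choice is compatible with infinitely many levels at a somewhat larger tolerance.

The length of a round depends on the learning rule. It is bounded under finite recall, and it is of order $\log(1/\varepsilon)$ when observations are discounted geometrically. Under fictitious play, successive rounds may grow geometrically. Slow convergence caused by long memory, such as that found by Brandt *et al.* (2013) and Wu *et al.* (2022), is a separate matter from the one studied here.

Two questions remain for linear payoffs. For $d=3$ we have found the exponent but not the exact order. For $d\ge4$ we know only that the exponent lies between $(d-1)/2$ and $(d-1)/2+2/(d+3)$.

## Appendix: Proof of the Lower Bounds in Theorem 5

Let $0<h,s\le1$. Let $P\subseteq[0,1]^{d-1}\times[0,1]$ be a finite set of points $(u,\eta)$ in which every η is a multiple of $h$. Suppose that any two distinct points of $P$ satisfy

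$$\eta=\eta'\ \Longrightarrow\ |u-u'|^2\ge h,\tag{A1}$$

$$s|\eta-\eta'|\le C_0\big(|u-u'|^2+|\eta-\eta'|^2\big).\tag{A2}$$

We claim that $\mathcal L(d)$ then contains a ladder with point forecasts, length $|P|-1$, and margin $csh$, where $c$ depends only on $d$ and $C_0$.

List $P$ in nonincreasing order of η, and put $z_j=(u_j,\eta_j-|u_j|^2)$. The map $z_j\mapsto(u_j,\eta_j)$ has a Lipschitz constant depending only on $d$. So (A2) gives

$$c_1s|\eta_i-\eta_j|\le|z_i-z_j|^2$$

for some $c_1\in(0,1]$ depending only on $d$ and $C_0$. For $z=(u,\omega)$, define the affine functions

$$y_j(z)=2\langle z_j,z\rangle-|z_j|^2,\qquad \ell_j(z)=\omega+2\langle u_j,u\rangle-|u_j|^2-\eta_j,\qquad a_j=y_j+c_1s\,\ell_j .$$

Then

$$y_j(z_i)=|z_i|^2-|z_i-z_j|^2,\qquad\ell_j(z_i)=\eta_i-\eta_j-|u_i-u_j|^2 .$$

Hence $y_j(z_i)$ and $a_j(z_i)$ are both at most $|z_i|^2=a_i(z_i)$, which is condition (a). By the ordering and (A1), $\ell_j(z_i)\le-h$ for $i>j$. This is condition (b), with the last point serving as $z^*$. The points and gradients are bounded in terms of $d$, so a fixed rescaling of the domain and the payoffs proves the claim.

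By Lemma 7, it remains to choose $P$. In each case below, successive available values of $sh$ have bounded ratio, so every small ε is covered.

*Case* (i). Let $s=h$, and let $P$ consist of the multiples of $h$ in $[0,1]$. Both conditions hold with $C_0=1$, and $|P|\ge(sh)^{-1/2}$.

*Case* (ii). For an integer $R\ge2$, let $s=R^{-2}$, $h=R^{-3}$, and

$$P=\{(iR^{-5/2},\,mR^{-3})\in[0,1]^2:\ i,m\text{ integers},\ m\equiv i\pmod R\}.$$

Consider two distinct points, with indexes $(i,m)$ and $(i',m')$. If $m=m'$, then $|i-i'|\ge R$, which gives (A1). If $|m-m'|\le R/2$, the congruence implies $|i-i'|\ge|m-m'|$, and so

$$|u-u'|^2\ge R^{-5}|m-m'|=s|\eta-\eta'|.$$

If $|m-m'|>R/2$, then $|\eta-\eta'|>s/2$. Thus (A2) holds with $C_0=2$. Finally, $|P|\ge R^{9/2}=(sh)^{-9/10}$.

*Case* (iii). Fix $b$, and take φ, $R=b^{2J}$, and $B=(2b)^J$ from Lemma 8 with $k=2$. Put $s=B^{-2}$ and $h=s/R$. Let $P$ consist of the points of the unit cube of the form

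$$u=\sqrt h\,\big(w+\varphi(m)/B\big),\qquad\eta=mh+2sl,\qquad w\in\mathbb Z^2,\ l\in\mathbb Z,\ 0\le m<R .$$

Since $mh<s$, the value of η determines $m$ and $l$. This gives (A1). For (A2), there are three possibilities.

- If $l\ne l'$, then $|\eta-\eta'|\ge s$.
- If $l=l'$ and $w=w'$, Lemma 8 gives $|u-u'|^2\ge hs|m-m'|/(4b^2)=s|\eta-\eta'|/(4b^2)$.
- If $l=l'$ and $w\ne w'$, then $|u-u'|^2\ge h/4$, while $s|\eta-\eta'|\le shR\le h$.

So (A2) holds with $C_0=4b^2$. We have $|P|\ge cR/(sh)=cR^2B^4$ and $sh=1/(RB^4)$. As $J$ varies, this gives the exponent

$$\frac{\log\big(b^4(2b)^4\big)}{\log\big(b^2(2b)^4\big)},$$

which tends to $4/3$ as $b\to\infty$.

*Case* (iv). Let $s=1$, and let $P$ be a grid of spacing $\sqrt h$ in the face $\eta=0$. Both conditions are immediate, and $|P|\ge h^{-(d-1)/2}$. ∎

## References

ALON, N., RUDOV, K., AND YARIV, L. (2021). "Dominance Solvability in Random Games," working paper.

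BÁRÁNY, I., AND LARMAN, D. G. (1988). "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika* **35**, 274–291.

BICHLER, M., DURMANN, J., AND OBERLECHNER, M. (2026). "Online Optimization Algorithms in Repeated Price Competition: Equilibrium Learning and Algorithmic Collusion," arXiv:2412.15707.

BRANDT, F., FISCHER, F., AND HARRENSTEIN, P. (2013). "On the Rate of Convergence of Fictitious Play," *Theory Comput. Syst.* **53**, 41–52.

DUDLEY, R. M. (1974). "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *J. Approx. Theory* **10**, 227–236.

FAN, K. (1953). "Minimax Theorems," *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

GUL, F. (1996). "Rationality and Coherent Theories of Strategic Behavior," *J. Econ. Theory* **70**, 1–31.

HOFBAUER, J., AND WEIBULL, J. (1996). "Evolutionary Selection against Dominated Strategies," *J. Econ. Theory* **71**, 558–573.

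MARX, L. M. (1999). "Adaptive Learning and Iterated Weak Dominance," *Games Econ. Behav.* **26**, 253–278.

MILGROM, P., AND ROBERTS, J. (1991). "Adaptive and Sophisticated Learning in Normal Form Games," *Games Econ. Behav.* **3**, 82–100.

MINTY, G. J. (1962). "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Math. J.* **29**, 341–346.

MOULIN, H. (1984). "Dominance Solvability and Cournot Stability," *Math. Soc. Sci.* **7**, 83–102.

PEARCE, D. (1984). "Rationalizable Strategic Behavior and the Problem of Perfection," *Econometrica* **52**, 1029–1050.

RUSSO, D., AND VAN ROY, B. (2013). "Eluder Dimension and the Sample Complexity of Optimistic Exploration," in *Advances in Neural Information Processing Systems*, Vol. 26.

WANG, Y., KONG, D., BAI, Y., AND JIN, C. (2023). "Learning Rationalizable Equilibria in Multiplayer Games," in *International Conference on Learning Representations*; arXiv:2210.11402.

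WHITNEY, H. (1935). "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.* **1**, 514–517.

WU, J., XU, H., AND YAO, F. (2022). "Multi-Agent Learning for Iterative Dominance Elimination: Formal Barriers and New Algorithms," in *Conference on Learning Theory*; arXiv:2111.05486.
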